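# Fair Partitioning with Many Alternatives: A Tight Square-Root Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fair Partitioning problem of Stoica, Chakraborty, Dey, and Gummadi asks whether $n$ voters can be divided into $k$ districts, subject to common lower and upper size bounds, so that every district has plurality margin of victory at most a given $t\ge1$. Their algorithm takes $n^{2m}\,\mathrm{poly}(m,n)$ time for $m$ alternatives. We determine how far this can be improved. Given the vote totals, the problem can be decided in $\sqrt n\cdot\mathrm{poly}(m,\log n)$ time. In particular, when the voters are listed individually, it is in P for any number of alternatives. The square root is optimal: the Strong Exponential Time Hypothesis rules out time $2^{o(m)}n^{1/2-\varepsilon}$ for every $\varepsilon>0$. With totals written in binary, the problem is in P if all districts must have the same size, and NP-complete if their sizes may differ by one voter. We also prove that two variants are NP-complete even when the voters are listed: one keeps each district within 20% of its initial size, and the other uses 2-approval voting.

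## 1 Introduction

A district in which the leading party is far ahead gives its voters little influence. A school dominated by one demographic group raises a similar concern. Stoica et al. (2019) model both situations as elections and seek a division of the population in which the largest margin of victory is small.

The most basic of their three problems is Fair Partitioning. Any voter may be placed in any district, and only the district sizes are constrained. Its optimum is a lower bound on the margin achievable once mobility or connectivity constraints are added, so it is a natural benchmark for districting heuristics.

Stoica et al. prove that their other two problems are NP-complete. For Fair Partitioning they obtain polynomial time when the number of alternatives or the number of districts is constant. Their algorithm for the former case (their Theorem 3) reads only the vote totals and runs in $n^{2m}\,\mathrm{poly}(m,n)$ time. We show that the exponent of $n$ can be lowered to $1/2$. Under the Strong Exponential Time Hypothesis (SETH), it can be lowered further only at a cost exponential in $m$.

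### 1.1 Contribution

Our results concern the plurality rule with common size bounds, unless stated otherwise. The margin target is always positive, as in the model of Stoica et al., where a tie has margin 1.

- We characterize the yes instances by three inequalities on an apportionment of the districts among the rivals of the overall winner [Theorem 1].

- We prove that Fair Partitioning with binary vote totals is NP-complete, even if district sizes may differ by only one. Under SETH, this case has no $2^{o(m)}n^{1/2-\varepsilon}$ time algorithm [Theorem 2].

- We give a matching algorithm that decides the problem from the totals in $\sqrt n\cdot\mathrm{poly}(m,\log n)$ time. Thus the original problem, in which the voters are listed, is in P with $m$ and $k$ both unrestricted [Theorem 5]. Exactly equal sizes need only $\mathrm{poly}(m,\log n)$ time [Theorem 6].

- We show two limits to this tractability when the voters are listed. If each district must stay within 20% of its initial size, as in the simulations of Stoica et al., the problem is NP-complete, and the Exponential Time Hypothesis (ETH) rules out time $n^{o(m)}$ [Theorem 3]. Under 2-approval, it is NP-complete for districts of exactly eight voters [Theorem 4].

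### 1.2 Related Work

The closest work is by Boehmer and Koana (2022), who view Fair Partitioning as a matching problem on a complete bipartite graph. They solve it in linear time when there are no size bounds other than non-emptiness, by comparing the most frequent alternative with its strongest rivals. Theorem 1 extends this kind of criterion to arbitrary size bounds, for positive targets. For arbitrary size bounds they give an algorithm that is fixed-parameter tractable in $m+k$. Boehmer, Koana, and Niedermeier (2021) study connected districts on various graph classes, and Fair Partitioning is their problem on complete graphs. To our knowledge, neither a polynomial time algorithm nor a hardness result was known for Fair Partitioning with general size bounds.

Competitive two-party districts have been studied without geography by Benadè, Ho-Nguyen, and Hooker (2021), and with geography by Chuang, Hanguir, and Stein (2024).

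Our running time lower bounds build on those for Subset Sum (Abboud et al. 2022) and Bin Packing (Jansen et al. 2013; Bringmann, Dürr, and Węgrzycki 2026). Bin Packing has been used before to prove hardness of districting (Cohen-Addad, Klein, and Marx 2020). The sum-of-squares potential in Lemma 1 and the knapsack table in Theorem 5 are standard tools.

## 2 Preliminaries

### 2.1 Voting Setting

We write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$. There are $m=r+1\ge2$ alternatives, named $0,1,\dots,r$. Each of the $n$ voters supports one alternative, and $n_a$ is the number who support $a$. We name the alternatives so that $n_0\ge n_a$ for all $a$. Alternative $0$ is the *front-runner* and the others are *rivals*.

In a partition of the voters into districts, $x_{ia}$ denotes the score of $a$ in district $i$, that is, the number of its supporters there. The winners of a district are its alternatives of highest score.

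### 2.2 Margin of Victory

The margin of victory of a district is the least number of ballots whose replacement can alter its set of winners. The *gap* of a district is its highest score minus its second highest score. Under plurality, a nonempty district with gap $g$ has margin $\max\{1,\lceil g/2\rceil\}$. As in Stoica et al., an empty district has infinite margin.

Only targets $t\ge1$ can therefore be met, and margin at most $t$ means gap at most $2t$. We allow any gap bound $\ell\ge1$, odd or even, and call a district *fair* if its gap is at most $\ell$. Boehmer and Koana also allow $\ell=0$, which we do not treat.

### 2.3 Problem Definition

**Definition 1 (Fair Partitioning).** The input consists of the voters and positive integers $k,p,q,\ell\le n$ with $p\le q$. The question is whether the voters can be partitioned into $k$ fair districts, each of size between $p$ and $q$.

The original formulation also supplies an initial partition, which does not affect the answer. In the *list encoding*, the voters and alternatives are listed one by one. In the *tally encoding*, the input is $(n_0,\dots,n_r,k,p,q,\ell)$ in binary.

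## 3 Results: Structure of Fair Partitions

Call district $i$ *safe* if $x_{i0}\le \ell+\max_{a\in[r]}x_{ia}$. Every fair district is safe, but a rival may win a safe district by a landslide. The first step is to show that such landslides can always be removed.

**Lemma 1.** *For $\ell\ge1$, any partition into safe districts can be turned into a partition into fair districts of the same sizes by at most $n^2/2$ swaps of two voters.*

*Proof.* Suppose that district $i$ is safe but not fair. Its winner is then a rival $b$, and $x_{ib}-x_{i0}\ge\ell+1\ge2$. Since $n_0\ge n_b$, some district $j$ has $x_{j0}-x_{jb}\ge1$. Swap a supporter of $b$ in $i$ with a supporter of $0$ in $j$.

District $i$ stays safe, because $b$ still scores at least as much as $0$ there. District $j$ stays safe, because only the score of $0$ decreases there. In terms of the scores before the swap, the potential $\sum_{i,a}x_{ia}^2$ changes by
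$$4-2(x_{ib}-x_{i0})-2(x_{j0}-x_{jb})\le-2 .$$
The potential lies between $0$ and $n^2$, so all districts are fair after at most $n^2/2$ swaps. ∎

If $n\notin[kp,kq]$, the answer is no. If $n\in[kp,kq]$ and $n_0\le k\ell$, the answer is yes. Indeed, deal the voters to the districts cyclically, starting with the supporters of $0$. Every district has an admissible size and at most $\ell$ supporters of $0$, so Lemma 1 applies.

We call the remaining instances *nontrivial*. They satisfy $kp\le n\le kq$ and $n_0>k\ell$, and hence $q>\ell$. For such an instance, put
$$p'=\max\{p,\ell\},\qquad Y=n_0-k\ell>0,\qquad E=n-kp'\ge0 .$$
Define three *quotas* $0\le u_1\le u_2\le u_3$ by
$$u_1=\Big\lfloor\frac{p'-\ell}2\Big\rfloor,\qquad u_3=\Big\lfloor\frac{q-\ell}2\Big\rfloor,\qquad u_2=\min\Big\{\Big\lceil\frac{p'-\ell}2\Big\rceil,\,u_3\Big\}.$$

An *apportionment* is a vector $\kappa=(\kappa_1,\dots,\kappa_r)$ of nonnegative integers with sum $k$. We think of $\kappa_a$ as the number of districts in which rival $a$ holds the front-runner in check. For $h\in[3]$, let
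$$R_h(\kappa)=\sum_{a\in[r]}\min\{n_a,\;u_h\kappa_a\}.$$

**Theorem 1.** *A nontrivial instance is a yes instance if and only if some apportionment satisfies*
$$R_3\ge Y,\qquad R_1\ge Y-E,\qquad R_1+R_2\ge 2Y-E. \tag{1}$$
*From such an apportionment, a solution can be built in time polynomial in $n$ and $m$.*

*Proof.* A *plan* gives each district $i$ a rival $b_i$ and an integer $y_i$ such that:

1. $0\le y_i\le u_3$ for all $i$, and $\sum_i y_i=Y$;
2. $\sum_{i:\,b_i=a}y_i\le n_a$ for every rival $a$;
3. $\sum_i\max\{p',\ell+2y_i\}\le n$.

We show that solutions correspond to plans, and plans to apportionments satisfying (1).

*From a solution to a plan.* Let $b_i$ be a rival of highest score in district $i$, and let $s_i$ be the size of the district. Since $\sum_i(x_{i0}-\ell)^+\ge Y$, we can choose integers $0\le y_i\le(x_{i0}-\ell)^+$ with sum $Y$. Safety gives $y_i\le x_{ib_i}$, which implies condition 2. If $y_i>0$, then $\ell+2y_i\le x_{i0}+x_{ib_i}\le s_i\le q$. This gives condition 1.

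If $p\ge\ell$, then $\max\{p',\ell+2y_i\}\le s_i$ for every $i$, so condition 3 holds. If $p<\ell$, the sum in condition 3 equals $k\ell+2Y=n_0+Y$, which is at most $n$ by condition 2.

*From a plan to a solution.* Place $\ell+y_i$ supporters of $0$ and $y_i$ supporters of $b_i$ in district $i$. This places all supporters of $0$. Each number $\max\{p',\ell+2y_i\}$ is at most $q$, their sum is at most $n$, and $n\le kq$. Hence there are integers $s_i$ with sum $n$ and
$$\max\{p',\ell+2y_i\}\le s_i\le q .$$
Fill district $i$ to size $s_i$ with arbitrary remaining voters. All districts are safe, and Lemma 1 makes them fair.

For the remaining steps, note that every integer $0\le y\le u_3$ satisfies
$$\max\{p',\ell+2y\}=p'+(y-u_1)^++(y-u_2)^+ .$$
If $y\le u_1$, both sides equal $p'$. Otherwise $u_3\ge y\ge\lceil(p'-\ell)/2\rceil$, so $u_1+u_2=p'-\ell$ and both sides equal $\ell+2y$. Given condition 1, condition 3 is therefore equivalent to
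$$\sum_i(y_i-u_1)^++\sum_i(y_i-u_2)^+\le E. \tag{2}$$
Moreover, since $E\ge0$ and $R_1\le R_2$, the last two inequalities of (1) are together equivalent to
$$(Y-R_1)^++(Y-R_2)^+\le E. \tag{3}$$

*From a plan to an apportionment.* Let $\kappa_a=|\{i:b_i=a\}|$. Condition 2 gives $\sum_i\min\{y_i,u_h\}\le R_h$ for each $h$. For $h=3$, this says $Y\le R_3$. For $h=1,2$, it gives $\sum_i(y_i-u_h)^+\ge(Y-R_h)^+$, so (2) implies (3).

*From an apportionment to a plan.* Set $b_i=a$ in $\kappa_a$ districts, and start with all $y_i=0$. Run phases $h=1,2,3$. In phase $h$, repeatedly add $1$ to some $y_i<u_h$, for as long as condition 2 permits. Stop the whole process as soon as $\sum_i y_i=Y$.

If phase $h$ runs to its end, each rival has either used all its votes or reached $u_h$ in all its districts. At that point $\sum_i y_i=R_h$. Since $R_3\ge Y$, the process does reach $Y$. An increment that takes some $y_i$ to a value above $u_h$ occurs only after phase $h$ has ended, so there are at most $(Y-R_h)^+$ such increments. Thus (3) implies (2), and we have a plan.

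All the constructions take time polynomial in $n$ and $m$. ∎

## 4 Results: Intractability

The upper size bound favors apportionments with large $R_3$, while the lower size bound favors those with large $R_1$. Our main lower bound shows that this conflict encodes Subset Sum, even when the two size bounds are adjacent integers.

In Subset Sum, we are given positive integers $z_1,\dots,z_c$ and a target $T_0$, and we ask whether some of the integers sum to $T_0$. The problem is NP-complete (Garey and Johnson 1979). We also use the following result.

**Proposition 1 (Abboud et al. 2022).** *Under SETH, for every $\varepsilon>0$ there is a $\gamma>0$ such that Subset Sum cannot be solved in time $O(2^{\gamma c}\,T_0^{1-\varepsilon})$.*

**Theorem 2.** *Fix any $\ell\ge1$. In the tally encoding, Fair Partitioning is NP-complete even if $q=p+1$. Under SETH, for every $\varepsilon>0$ there is a $\delta>0$ such that these instances cannot be decided in time $O(2^{\delta m}\,n^{1/2-\varepsilon})$.*

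*Proof.* By Theorem 1, an apportionment is a certificate for a nontrivial instance, so the problem is in NP.

Take an instance of Subset Sum. After discarding numbers above the target and settling trivial cases, we may assume $\max_i z_i\le T_0<\sum_i z_i$. Define $2c$ weights by $w_a=cz_a$ for $a\le c$ and $w_a=0$ for $c<a\le2c$. Write $w(S)=\sum_{a\in S}w_a$, and let $W=w([2c])$ and $T=cT_0$. The instance has a solution exactly when some $S\subseteq[2c]$ has $|S|=c$ and $w(S)=T$.

The number $\mu=(W-T)/c$ is an integer between $1$ and $W$. Choose $K\in\{3W+1,3W+2\}$ so that $3K-\mu$ is odd, and write
$$Q=3K-\mu=2L+1 .$$
Then $L\ge K+(K-W-1)/2\ge K+W$. We construct the following instance, with $2c$ rivals:
$$
\begin{aligned}
k&=2W+c, \qquad p=Q+\ell,\qquad q=p+1,\\
n_a&=K+w_aQ\quad\text{for } a\in[2c],\\
n_0&=k\ell+W(Q+1)+cK-T .
\end{aligned}
$$

Since $T<W$, we have $n_0>k\ell+WQ+K$. So $0$ is the front-runner and $n_0>k\ell$. The quantities of Section 3 are
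$$Y=2W(L+1)+cK-T$$
and
$$E=Y+2cK+WQ-(2W+c)Q=W-T+c(3K-Q)=2(W-T).$$
As $0\le E\le k$, we have $kp\le n\le kq$, and the instance is nontrivial.

The quotas are $u_1=L$ and $u_2=u_3=L+1$. The third inequality of (1) is therefore the sum of the first two, and (1) becomes
$$R_3\ge2W(L+1)+cK-T,\qquad R_1\ge2WL+cK+T. \tag{4}$$

The total of each rival can be written in two ways:
$$n_a=2w_aL+(K+w_a)=2w_a(L+1)+(K-w_a).$$
Both remainders lie in $[0,L]$. Hence
$$2w_au\le n_a\le(2w_a+1)u\qquad\text{for }u\in\{L,L+1\}. \tag{5}$$

For $S\subseteq[2c]$ with $|S|=c$, let $\kappa^S$ be the apportionment with $\kappa^S_a=2w_a+1$ for $a\in S$ and $\kappa^S_a=2w_a$ otherwise. By (5),
$$R_3(\kappa^S)=2W(L+1)+cK-w(S),\qquad R_1(\kappa^S)=2WL+cK+w(S).$$
So $\kappa^S$ satisfies (4) if and only if $w(S)=T$. In particular, a solution of the Subset Sum instance gives a fair partition.

For the converse, let $\kappa$ be any apportionment satisfying (4). We transform it into some $\kappa^S$ without decreasing $R_1$ or $R_3$.

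- While some $a$ has $\kappa_a<2w_a$, choose $b$ with $\kappa_b>2w_b$. Such a rival exists because $k>2W$. Transfer one district from $b$ to $a$. For either quota $u$, the term of $a$ grows by $u$ by (5), and the term of $b$ falls by at most $u$.

- Afterwards, while some $a$ has $\kappa_a\ge2w_a+2$, choose $b$ with $\kappa_b=2w_b$. Such a rival exists because the $2c$ nonnegative differences $\kappa_b-2w_b$ sum to $c$. Transfer one district from $a$ to $b$. By (5), the term of $a$ remains $n_a$, and the term of $b$ does not fall.

The first loop decreases $\sum_a(2w_a-\kappa_a)^+$ and the second decreases $\sum_a(\kappa_a-2w_a-1)^+$, so both terminate. The result is some $\kappa^S$ satisfying (4), and hence $w(S)=T$. The reduction takes time polynomial in $c$ and $\log T_0$, which proves NP-hardness.

For the running time bound, we may assume $\varepsilon<1/2$. We have $m=2c+1\le3c$ and $c\le W\le c^2T_0$. Both $k$ and $q$ are $O(W)$, so $n\le kq=O(c^4T_0^2)$. Take $\gamma$ from Proposition 1 and set $\delta=\gamma/4$. An $O(2^{\delta m}n^{1/2-\varepsilon})$ time algorithm would solve Subset Sum in time
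$$O\big(2^{3\gamma c/4}\,c^2\,T_0^{1-2\varepsilon}\big)+\mathrm{poly}(c,\log T_0)=O\big(2^{\gamma c}\,T_0^{1-\varepsilon}\big),$$
contradicting Proposition 1. ∎

The next two results hold in the list encoding. In the *20% variant*, we are given an initial partition with district sizes $\sigma_1,\dots,\sigma_k$. The common bounds $p,q$ are replaced by the requirement that district $i$ have size between $0.8\sigma_i$ and $1.2\sigma_i$.

The dynamic program of Stoica et al. solves this variant in $n^{O(m)}$ time if its $i$th stage uses the bounds of district $i$. Here its exponent turns out to be optimal up to a constant factor, under ETH. We reduce from Bin Packing, which asks whether given positive integers fit into $b$ bins of capacity $B$.

**Proposition 2.** *With numbers in unary, Bin Packing is NP-hard (Garey and Johnson 1979) and W[1]-hard parameterized by $b$ (Jansen et al. 2013). Under ETH, Bin Packing with $N$ items and a fixed number $b$ of bins cannot be solved in time $2^{o(N)}B^{o(b)}$ (Bringmann, Dürr, and Węgrzycki 2026, Theorem 1.1).*

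**Theorem 3.** *In the list encoding, the 20% variant is NP-complete and W[1]-hard parameterized by $m$, even for margin target $t=1$. Under ETH, it has no $n^{o(m)}$ time algorithm.*

*Proof.* A partition is a certificate. For hardness, take a Bin Packing instance with $b\ge2$ and total size at most $bB$. Add items of size $1$ until the total is $W=bB$, which does not change the answer. Let $w_1,\dots,w_d$ be the resulting sizes.

We set $\ell=2$ and $k=d+1$. There are $m=b+2$ alternatives:

- the front-runner $0$, with $5W+2k$ votes;
- a rival $g$, with $2W$ votes;
- one rival for each bin, with $3B$ votes.

Thus $n=10W+2k$. Take any initial partition with $\sigma_i=5w_i+2$ for $i\in[d]$ and $\sigma_k=5W+2$. The admissible sizes are the integers in $[4w_i+2,\,6w_i+2]$ for district $i\in[d]$, and those in $[4W+2,\,6W+2]$ for district $k$.

Suppose that a packing exists. It fills every bin exactly. Give district $i\in[d]$ exactly $3w_i+2$ supporters of $0$ and $3w_i$ supporters of the bin containing item $i$. Give district $k$ the remaining $2W+2$ supporters of $0$ and all supporters of $g$. Every size is admissible and every gap is $2$.

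Now suppose that a solution exists, and let $y_i$ be the number of voters in district $i$ who support rivals. Fairness gives
$$x_{i0}\le2+\max_{a\ne0}x_{ia}\le2+y_i .$$
Summed over all districts, both ends equal $5W+2k$, so equality holds throughout. Hence district $i$ has size $2y_i+2$, and its $y_i$ rival votes all go to one rival.

We have $y_k\ge2W>3B$, so the rival in district $k$ is $g$, and that district contains all supporters of $g$. The other districts share the $3W$ votes for bins, subject to $y_i\le3w_i$. This forces $y_i=3w_i$ for every $i\in[d]$. Placing each item in the bin supported in its district gives a packing.

Finally, $m=b+2$ and $n\le12bB+2$. An $n^{o(m)}$ time algorithm would therefore solve Bin Packing in time $(bB)^{o(b)}$. All three claims follow from Proposition 2. ∎

Tractability also depends on the voting rule. Under *2-approval*, each voter gives one point to each of two alternatives. The margin of victory is defined as before, by replacing ballots.

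**Theorem 4.** *In the list encoding, Fair Partitioning under 2-approval is NP-complete even if $t=1$ and $p=q=8$.*

*Proof.* We can test whether a district has margin $1$ by trying all replacements of one ballot, so the problem is in NP.

It is NP-complete to decide whether the edges of a simple graph with $3k$ edges can be partitioned into $k$ copies of the star $K_{1,3}$ (Dor and Tarsi 1997). Given such a graph, create an alternative for each vertex and a further alternative $0$. For each edge, create a voter who approves its two ends. Add $5k$ *loyal* voters, each approving $0$ and a new alternative that nobody else approves. We ask for $k$ districts.

Given a partition into stars, form each district from one star and five loyal voters. Alternative $0$ scores $5$ and the center of the star scores $3$. Replacing $0$ by the center on one ballot creates a tie, so the margin is $1$.

Conversely, replacing one ballot changes a difference of scores by at most $2$. In a district with at least six loyal voters, $0$ leads by at least $4$. Every district of a solution thus has at most five loyal voters, and hence exactly five. Some other alternative must then score at least $3$. It is a vertex shared by the three edges of the district, so these edges form a star. ∎

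## 5 Results: Polynomial Time Algorithms

We return to plurality with common size bounds and match the lower bound of Theorem 2.

**Theorem 5.** *For $\ell\ge1$, Fair Partitioning can be decided from the vote totals with*
$$O\big(m^7\min\{k,p\}\log(mn)\big)$$
*arithmetic operations, and hence in time $\sqrt n\cdot\mathrm{poly}(m,\log n)$. It can also be decided in time $8^m\,\mathrm{poly}(m,\log n)$. In the list encoding, a solution can be found in polynomial time whenever one exists.*

*Proof.* We may assume that the instance is nontrivial. Then $kp\le n$, so $\min\{k,p\}\le\sqrt n$. We search for an apportionment satisfying (1).

*Seats.* A *seat* is a pair $(a,j)$ with $a\in[r]$ and *index* $0\le j<k$. Its *value* is the vector with coordinates
$$v_h(a,j)=\min\{u_h,\,(n_a-ju_h)^+\},\qquad h\in[3].$$
The value of a set of seats is the sum of their values. Call a set of $k$ seats *good* if its value, used in place of $(R_1,R_2,R_3)$, satisfies (1).

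We have $\sum_{j<\kappa_a}v_h(a,j)=\min\{n_a,u_h\kappa_a\}$, so an apportionment satisfying (1) gives a good set. Conversely, values are coordinatewise nonincreasing in $j$. Counting the seats of each rival in a good set therefore gives an apportionment satisfying (1). It suffices to look for a good set.

*Types.* Call coordinate $h$ of a seat $(a,j)$

- *full* ($\mathsf F$) if $n_a\ge(j+1)u_h$, in which case $v_h=u_h$;
- *partial* ($\mathsf P$) if $ju_h<n_a<(j+1)u_h$, in which case $v_h=n_a-ju_h$;
- *zero* ($\mathsf Z$) otherwise, in which case $v_h=0$.

Since $u_1\le u_2\le u_3$, the full coordinates come first and the zero coordinates come last. This leaves ten types of seats.

The four *plain* types are $\mathsf{FFF},\mathsf{FFZ},\mathsf{FZZ},\mathsf{ZZZ}$. Each has a single value, and these four values are coordinatewise nonincreasing in the order listed. The six *special* types are
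$$\mathsf{PZZ},\quad\mathsf{FPZ},\quad\mathsf{FFP},\quad\mathsf{PPZ},\quad\mathsf{FPP},\quad\mathsf{PPP}.$$

If $u_h=0$, coordinate $h$ is always full. Otherwise it is full for $j<\lfloor n_a/u_h\rfloor$ and zero for $j>\lfloor n_a/u_h\rfloor$. So each rival has at most three special seats, and at most one of each special type. With $O(m)$ operations we can list the special seats and count the seats of each plain type. The best value of any prescribed number of plain seats is then available in $O(1)$ operations.

Trying all of the at most $2^{3r}$ sets of special seats, each completed by the best plain seats, gives the $8^m$ bound.

*Short lists.* Let $D=m\min\{k,p\}$. For each special type $\tau$ and each $0\le c\le r$, we compute a list $\Lambda(\tau,c)$ of at most $D+1$ vectors with two properties. Each listed vector is the value of some $c$ seats of type $\tau$. Conversely, the value of any $c$ seats of type $\tau$ is coordinatewise at most some listed vector. The list is empty if there are fewer than $c$ such seats.

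Suppose first that all partial coordinates of $\tau$ have the same quota, as happens whenever $\tau$ has only one. The values of type $\tau$ are then totally ordered, and the list consists of the value of the best $c$ seats.

Otherwise, $\tau$ has partial coordinates $h,h'$ with $u_h<u_{h'}$. Every seat $(a,j)$ of this type satisfies
$$j(u_h+1)\le ju_{h'}<n_a<(j+1)u_h .$$
Hence $j<u_h\le u_2\le p$. Since also $j<k$, the sum $J$ of the indices in any set of these seats is at most $D$.

For a set of $c$ such seats, a full coordinate $h$ of its value equals $cu_h$, and a zero coordinate equals $0$. A partial coordinate equals $\sum n_a-Ju_h$, where the sum is over the seats in the set. For each pair $(c,J)$, it therefore suffices to keep a set maximizing $\sum n_a$. We process the seats one at a time, including or excluding each, and store this maximum for every $(c,J)$. This takes $O(m^2D)$ operations.

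*Combining the lists.* Enumerate the number $c_\tau$ of seats to take from each special type. There are at most $m^6$ choices. Discard a choice if one of its lists is empty, or if $k-\sum_\tau c_\tau$ is negative or exceeds the number of plain seats.

For each remaining choice, take the best $k-\sum_\tau c_\tau$ plain seats and the single listed vector for each of $\mathsf{PZZ},\mathsf{FPZ},\mathsf{FFP}$. Then try each vector of $\Lambda(\mathsf{PPP},c_{\mathsf{PPP}})$ in turn, and let $f$ be the total value so far.

It remains to choose $\alpha\in\Lambda(\mathsf{PPZ},c_{\mathsf{PPZ}})$ and $\beta\in\Lambda(\mathsf{FPP},c_{\mathsf{FPP}})$. For all candidates we have $\alpha_3=0$ and $\beta_1=c_{\mathsf{FPP}}u_1$. So (1) reads
$$
\begin{aligned}
\beta_3&\ge Y-f_3,\\
\alpha_1&\ge Y-E-f_1-c_{\mathsf{FPP}}u_1,\\
(\alpha_1+\alpha_2)+\beta_2&\ge2Y-E-f_1-f_2-c_{\mathsf{FPP}}u_1 .
\end{aligned}
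$$

The two choices can now be made independently. Maximize $\beta_2$ subject to the first line, maximize $\alpha_1+\alpha_2$ subject to the second, and test the third if both maxima exist. Sort the two lists beforehand by $\beta_3$ and $\alpha_1$ respectively, and store the suffix maxima of the two objectives. Each maximization is then one binary search.

The procedure accepts only values of good sets. If a good set exists, we may replace its seats of each special type by a dominating listed set, and its plain seats by the best ones. The set stays good, so the procedure accepts.

The total cost is $O(m^6D\log D)$ operations on integers of $O(\log(mn))$ bits. Tracing back through the tables recovers an apportionment, and Theorem 1 turns it into a solution in time polynomial in $n$ and $m$. ∎

Binary search over $t$ gives the optimal maximum margin of victory at the cost of a further factor $O(\log n)$.

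Our last result shows that the one voter of tolerance in Theorem 2 cannot be removed, unless P = NP.

**Theorem 6.** *For $\ell\ge1$ and $p=q$, Fair Partitioning can be decided from the vote totals in $\mathrm{poly}(m,\log n)$ time.*

*Proof.* A nontrivial instance with $p=q$ has $p'=p$, $E=0$, and $u_1=u_2=u_3=u$, where $u=\lfloor(p-\ell)/2\rfloor$. So (1) reduces to $R_3\ge Y$. If $u=0$, the answer is no.

Otherwise, cut each rival's total into $\lfloor n_a/u\rfloor$ pieces of size $u$ and one remainder. Each further district given to a rival adds that rival's next piece to $R_3$. Hence the maximum of $R_3$ is the sum of the $k$ largest pieces, or of all pieces if there are fewer than $k$. This is the largest remainder method of apportionment, and it takes $r$ divisions and one sort of the remainders. ∎

## 6 Conclusion and Future Directions

Under plurality, with common size bounds and a positive margin target, Fair Partitioning is solvable in time polynomial in the numbers of voters and alternatives. Given the vote totals, it can be decided in $\sqrt n\cdot\mathrm{poly}(m,\log n)$ time. Under SETH, the exponent $1/2$ is optimal among algorithms subexponential in $m$. Giving each district its own size bounds, or each voter a second approval, makes the problem NP-complete even when the voters are listed.

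Three questions remain.

1. What is the complexity when every district must be exactly tied, that is, when $\ell=0$? Lemma 1 fails there. The totals $(3,3,2)$ split into the safe districts $(2,2,0)$ and $(1,1,2)$. They do not split into two tied districts of size four, since such a district has only even scores when $m=3$.
2. How far can the factor $m^7$ in Theorem 5 be reduced?
3. Which scoring rules other than plurality admit a polynomial time algorithm?
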